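# Learning the Neyman–Pearson Test for Repeated Observations: The Minimax Rate Under VC Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** A scoring function trained to separate two populations is often summed over $m$ independent observations to decide which population produced them. We determine how close the ROC curve of such a test can come to the Neyman–Pearson curve when $n$ training points from each population are available. Closeness is measured uniformly along the curve, allowing the same slack in both error rates. If the level sets of the likelihood ratio belong to a class of VC dimension $V$, a single learned score has error of order at most $\sqrt{Vm\log(em)/n}$, simultaneously for all $m$. No smoothness, margin or boundedness condition is needed. For half-spaces in dimension at least two we prove a matching lower bound, so that accuracy $\varepsilon$ costs of the order of $Vm\log(em)/\varepsilon^2$ training points. For large $m$ the logarithm is needed even when the optimal ranking of single observations is known. The procedure attaining this rate is not computationally efficient. We also construct a randomized score by overlaying the solutions of at most $2n+1$ weighted classification problems. It loses a factor $\sqrt{\log(en)}$ and, with no assumption on the two populations, competes with every monotone test built on a score whose level sets are in the class.

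**Keywords** Statistical learning · Bipartite ranking · ROC curve · Neyman–Pearson test · Likelihood-free inference · Minimax rate

**Mathematics Subject Classification** Primary 62G10 · Secondary 62C20 · 68Q32

## 1 Introduction

The ROC curve describes how well a scoring function separates two distributions at all thresholds at once. Clémençon and Vayatis [7] showed that the whole optimal curve can be approached by solving finitely many classification problems and overlaying their solutions. Their structural assumption is that a class of limited complexity contains the level sets of the likelihood ratio. Under further smoothness conditions they obtained the rate $n^{-1/3}$ in sup-norm, and they interpreted each of their classification problems as the learning of an optimal test.

That test uses one observation. In many applications one observation carries almost no information, and the decision rests on a large number $m$ of them. In particle physics, for instance, a classifier is trained on simulated events, calibrated into a log-likelihood ratio, and summed over the recorded events [8]. Every term of the sum inherits the same training error. A score that is $\varepsilon$-optimal for one observation can then be about $m\varepsilon$ away from optimal, so uniform one-observation guarantees call for a training sample of order $m^2$ at least.

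This paper finds the amount of training data that is actually required. We keep the level set assumption of [7], for a class of VC dimension $V$, and drop the smoothness conditions. We show that the optimal ROC curve for $m$ observations can be reached up to an error of order

$$
\min\Big\{1,\ \sqrt{\frac{V\,m\log(em)}{n}}\Big\},
$$

and that no procedure does better for half-spaces in dimension at least two. One score achieves this for all $m$, and the procedure also supplies the critical values and an estimate of the optimal curve. We then give an overlaying algorithm, with no tuning parameter, that comes within a factor $\sqrt{\log(en)}$ of this rate and keeps a guarantee when the level set assumption fails.

Two facts explain the nearly linear dependence on $m$. A bounded function of $m$ independent variables depends weakly on a typical one of them. For a Neyman–Pearson test, that dependence is moreover an overlay of *nested* sets of the class, and such overlays can be estimated as accurately as single sets.

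Section 2 sets out the problem. Section 3 describes the two procedures and discusses related work. The main results are stated in Sect. 4, and Sect. 5 presents the inequalities that lead from one observation to $m$. All proofs are in the Appendix.

## 2 Scoring Repeated Observations

### 2.1 Notations and Setup

Let $H$ and $G$ be unknown probability measures on a measurable space $\mathcal X$. We have independent i.i.d. samples of size $n$ from each, with empirical measures $\widehat H$ and $\widehat G$. We write $Pf=\int f\,dP$, and $P^m$ for the $m$-fold product of $P$. The letters $C$ and $c$ denote positive universal constants that may change from line to line. As usual, suprema of empirical processes are assumed to be measurable.

*The testing problem* A test of $H^m$ against $G^m$ is a measurable function $\phi:\mathcal X^m\to[0,1]$. Its size is $H^m\phi$ and its power is $G^m\phi$. The *threshold tests* of a statistic $S:\mathcal X^m\to[-\infty,\infty]$ are the functions $\mathbb I\{S>t\}+u\,\mathbb I\{S=t\}$, with $t\in[-\infty,\infty]$ and $u\in[0,1]$.

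**Definition 1** (ROC curves) For $\alpha\ge0$, $\mathrm{ROC}_m(S,\alpha)$ is the supremum of the power over threshold tests of $S$ of size at most $\alpha$. The supremum over all tests of size at most $\alpha$ is $\mathrm{ROC}^*_m(\alpha)$.

A score $s:\mathcal X\to[0,1]$ defines the statistic

$$
s^{(m)}(x_1,\dots,x_m)=\sum_{i=1}^m\log\frac{s(x_i)}{1-s(x_i)},
$$

with the convention $-\infty+\infty=-\infty$. Let $\eta=dG/d(G+H)$ be the regression function. By the Neyman–Pearson lemma, the ROC curve of $\eta^{(m)}$ is $\mathrm{ROC}_m^*$.

A *randomized* score assigns to each observation $x$ an independent draw from a distribution depending on $x$. Sizes and powers are then averaged over these draws.

*The model* Let $\mathcal R$ be a class of measurable sets that contains $\emptyset$ and $\mathcal X$ and has VC dimension $V<\infty$. Let $\mathcal S$ be the set of scores $s$ such that $\{s>t\}$ and $\{s\ge t\}$ belong to $\mathcal R$ for all $t$. It is stable under composition with nondecreasing maps of $[0,1]$ into itself. We set

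$$
\mathcal P=\{(H,G):\ \text{some version of }\eta\text{ belongs to }\mathcal S\}.
$$

This restricts only the likelihood ratio. The two measures need not have densities or be equivalent.

*Monotone tests* A *monotone test built on $s$* has the form $\psi(s(x_1),\dots,s(x_m))$, where $\psi:[0,1]^m\to[0,1]$ is Borel and nondecreasing in each coordinate. Examples are tests based on counts, order statistics, or sums of an increasing function of $s$. Let $\mathcal T_m$ be the set of monotone tests built on some $s\in\mathcal S$, and put

$$
\mathrm{ROC}_m^{\mathcal R}(\alpha)=\sup\{G^m\phi:\ \phi\in\mathcal T_m,\ H^m\phi\le\alpha\}.
$$

For $s\in\mathcal S$, the threshold tests of $s^{(m)}$ belong to $\mathcal T_m$. Hence $\mathrm{ROC}^{\mathcal R}_m=\mathrm{ROC}^*_m$ when $(H,G)\in\mathcal P$.

### 2.2 Distances in ROC Space

We use a one-sided Lévy distance, which is a sup-norm taken along the direction of the antidiagonal. The Lévy metric is applied to ROC curves in [16].

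**Definition 2** (ROC gap) For nondecreasing $A,B:[0,\infty)\to[0,1]$, let

$$
\Delta(A,B)=\inf\{\varepsilon\ge0:\ B(\alpha+\varepsilon)\ge A(\alpha)-\varepsilon\ \text{ for all }\alpha\ge0\}.
$$

We write $\Delta_m(S)=\Delta(\mathrm{ROC}^*_m,\mathrm{ROC}_m(S,\cdot))$ and $\Delta^{\mathcal R}_m(S)=\Delta(\mathrm{ROC}^{\mathcal R}_m,\mathrm{ROC}_m(S,\cdot))$.

The gap is at most one and satisfies the triangle inequality. Concavity of $\mathrm{ROC}_m^*$ gives

$$
\mathrm{ROC}^*_m(\alpha)-\mathrm{ROC}_m(S,\alpha)\le 2\Delta_m(S)/\alpha,\qquad 0<\alpha\le1. \tag{1}
$$

When the optimal curve starts at the origin with bounded slope, as in [7], the gap is equivalent to the vertical sup-norm on $[0,1]$.

A small gap for $m=1$ says little about large $m$. Suppose that $G=(1-\varepsilon)H+\varepsilon H'$, with $H'$ singular with respect to $H$. A constant score has gap $(1-(1-\varepsilon)^m)/2$, which is of order $m\varepsilon$ for $m\le1/\varepsilon$.

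## 3 Two Learning Procedures

### 3.1 A Minimum Distance Procedure

For probability measures $P,P'$ and a confidence level $\delta\in(0,1)$, define

$$
D_m(P,P')=\sup_{\phi\in\mathcal T_m}|P^m\phi-P'^m\phi|,
\qquad
\varepsilon_m=\sqrt{\frac{m\,(V\log(em)+\log(1/\delta))}{n}}.
$$

Choose any pair $(\widetilde H,\widetilde G)\in\mathcal P$ at which

$$
\sup_{m\ge1}\ \frac{\max\{D_m(\widetilde H,\widehat H),\,D_m(\widetilde G,\widehat G)\}}{\varepsilon_m} \tag{2}
$$

is within $1$ of its infimum over $\mathcal P$. The learned score is its regression function $\tilde\eta\in\mathcal S$. We write $\widetilde{\mathrm{ROC}}_m$ for the optimal curve of $\widetilde H^m$ against $\widetilde G^m$. The fitted measures need not approximate $H$ and $G$ in total variation, and we make no claim that (2) can be minimized efficiently.

### 3.2 The SumOver Algorithm

The second procedure searches $\mathcal R$ only through a weighted classification routine. Given $\tau>0$, this routine returns a set maximizing $\widehat G(R)-\tau\widehat H(R)$ over $\mathcal R$. We use $2n$ training points from each population. The first $n$ define $\widehat H$ and $\widehat G$, and the others are denoted by $X_i^-\sim H$ and $X_i^+\sim G$. Let

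$$
\Gamma=\{0,1/n,\dots,1\},\qquad \Lambda=\{\pm2^{-j}:1\le j\le\lceil\log_2(2n)\rceil\}.
$$

---

**THE SUMOVER ALGORITHM**

**1. Optimization.** Call the routine with $\tau=2n$ and $\tau=1/(2n)$, and record the two sets and their points $(\widehat H(R),\widehat G(R))$. For two adjacent distinct recorded points, call it with $\tau$ equal to the slope of their chord. Record the answer if it lies strictly above the chord. Continue until every chord has been examined. Let $\widehat R_1,\dots,\widehat R_K$ be the recorded sets.

**2. Overlaying.** Let $\mathcal A$ consist of the following subsets of $\{(x,p)\in\mathcal X\times\Gamma\}$: the sets $\{x\in\widehat R_k\}$, the sets $\{p\ge t\}$ with $t\in\Gamma$, and their complements. Set $W_0(A,\lambda)=1$ on $\mathcal A\times\Lambda$. For $i=1,\dots,n$:

- Form the overlay
$$F_i(x,p)=\sum_{A,\lambda}\lambda\,W_{i-1}(A,\lambda)\,\mathbb I_A(x,p).$$
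- Define a distribution $\pi_i(\cdot\mid x)$ on $\Gamma$. Let $p_1$ be the smallest grid point with $F_i(x,p_1)\le0$. If there is none, put all the mass at $1$. If $p_1=0$, put it at $0$. Otherwise divide it between $p_1-1/n$ and $p_1$ so that $F_i(x,\cdot)$ has mean zero.
- Set $W_i(A,\lambda)=W_{i-1}(A,\lambda)\,\big(1+\lambda(b_i(A)-a_i(A))\big)$, where
$$a_i(A)=\sum_p p\,\mathbb I_A(X_i^-,p)\,\pi_i(p\mid X_i^-),\qquad b_i(A)=\sum_p(1-p)\,\mathbb I_A(X_i^+,p)\,\pi_i(p\mid X_i^+).$$

**Output.** The randomized score $\hat s(x)$ with distribution $n^{-1}\sum_{i=1}^n\pi_i(\cdot\mid x)$.

---

The first step finds the upper left boundary of the empirical ROC convex hull [21]. The recorded points, counted without repetition, have distinct abscissae in $\Gamma$. Thus $K\le n+1$, and at most $2n+1$ calls are made. For each $R\in\mathcal R$, some convex combination $\varphi$ of the indicators of the $\widehat R_k$ satisfies

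$$
\widehat H\varphi\le\widehat H(R),\qquad \widehat G\varphi\ge\widehat G(R). \tag{3}
$$

The second step takes polynomially many arithmetic operations and evaluations of the classifiers. The algorithm does not use $V$, $\delta$ or $m$.

### 3.3 Related Approaches

- **Testing with training data.** Gutman [15] studied error exponents on a fixed finite alphabet. Gerber and Polyanskiy [11], and Gerber, Han and Polyanskiy [10], determined the sample sizes that allow a prescribed error probability for separated pairs in smooth or discrete classes. We ask instead to match the whole Neyman–Pearson curve of the pair at hand, in a model where the two distributions cannot be estimated in total variation.

- **One score for all costs.** For $m=1$, work on omniprediction gives the rate $\sqrt{V/n}$, up to logarithms, without a model assumption [12, 19, 20]. The design of SumOver owes much to it. Fitting classifiers and then combining them follows [7, 12], and the use of the sets $\{p\ge t\}$ follows [20]. The choice of $\pi_i$ is the calibration device of [9, 22], and the weight update comes from [6].

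- **Learning product distributions.** Replacing one marginal at a time and applying the VC inequality to sections, as in [5, 17], gives an error of order $m\sqrt{V/n}$ here. For monotone problems with real-valued marginals, Guo et al. [14] obtained sample sizes linear in the number of factors up to logarithms. Lemma 10 below is close to their estimates, and we borrow their idea of shifting a distribution function across its confidence band. In their setting the order on each factor is given. In ours it has to be learned.

## 4 Main Results

### 4.1 The Minimax Rate

**Theorem 3** (Upper bound) *Let $(H,G)\in\mathcal P$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the procedure of Sect. 3.1 satisfies, for all $m\ge1$,*

$$
\Delta_m\big(\tilde\eta^{(m)}\big)\le C\sqrt{\frac{m\,(V\log(em)+\log(1/\delta))}{n}}=C\varepsilon_m .
$$

*On the same event, $D_m(\widetilde H,H)$, $D_m(\widetilde G,G)$, $\Delta(\mathrm{ROC}_m^*,\widetilde{\mathrm{ROC}}_m)$ and $\Delta(\widetilde{\mathrm{ROC}}_m,\mathrm{ROC}_m^*)$ are all at most $C\varepsilon_m$.*

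The lower bound applies to every statistic, including those that are randomized, are not sums, or are designed for one value of $m$.

**Theorem 4** (Lower bound) *There are universal constants $c>0$ and $m_0$ for which the following holds. Suppose that either*

(i) *$\mathcal R$ consists of the half-spaces of $\mathbb R^d$, $d\ge2$, together with $\emptyset$ and $\mathbb R^d$, so that $V=d+1$, and $m\ge1$; or*

(ii) *$\mathcal R$ consists of the initial segments of $[0,1]$, so that $V=1$, and $m\ge m_0$.*

*Then, for every $n\ge1$ and every statistic $S$ on $\mathcal X^m$ constructed from the training data,*

$$
\sup_{(H,G)\in\mathcal P}\mathbb P\left\{\Delta_m(S)\ge c\min\Big(1,\sqrt{\frac{Vm\log(em)}{n}}\Big)\right\}\ge\frac17 .
$$

In both cases, for small $\varepsilon$ and confidence $9/10$, the training sample size needed for a gap of $\varepsilon$ is therefore of exact order

$$
\frac{V\,m\log(em)}{\varepsilon^2}.
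$$

*Remark 1* (A test of prescribed level) Let $\zeta=C\varepsilon_m$ and $2\zeta<\alpha\le1$. Run the Neyman–Pearson test of the fitted pair at level $\alpha-\zeta$. On the event of Theorem 3, its true size is at most $\alpha$. Its true power is at least $\mathrm{ROC}_m^*(\alpha-2\zeta)-2\zeta\ge\mathrm{ROC}^*_m(\alpha)-4\zeta/\alpha$.

*Remark 2* (Vertical sup-norm) Fix $0<\alpha_0\le1/9$. By (1), Theorem 3 bounds the vertical distance on $[\alpha_0,1]$, with a constant depending on $\alpha_0$. The proof of Theorem 4(i) gives the matching lower bound for this distance.

*Remark 3* (A perfect ranking is not enough) In case (ii) the likelihood ratio is known to be nonincreasing, so no training data are needed for $m=1$. For large $m$ the full rate applies, logarithm included. What has to be learned is the size of the likelihood ratio on about $\log m$ scales of probability.

*Remark 4* (One observation) For $m=1$, a VC class, and an optimal curve starting at the origin with bounded slope, Theorem 3 gives the rate $n^{-1/2}$ in the sup-norm of [7]. We do not claim that this is optimal under the additional smoothness assumed there.

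### 4.2 Statistical Properties of the SumOver Algorithm

Let $\Pi(N)$ be the largest number of subsets that $\mathcal R$ cuts out of $N$ points.

**Theorem 5** *Let $H$ and $G$ be arbitrary and let $\delta\in(0,1)$. With probability at least $1-\delta$, the randomized score returned by* SumOver *satisfies, for all $m\ge1$,*

$$
\Delta_m^{\mathcal R}\big(\hat s^{(m)}\big)\le C\sqrt{\frac{m\log(em)\,\log(2n\Pi(2n)/\delta)}{n}}.
$$

By Sauer's lemma, $\log(2n\Pi(2n))\le CV\log(en)$. When $(H,G)\in\mathcal P$, the benchmark is the Neyman–Pearson curve, and the bound is within a factor $C\sqrt{\log(en)}$ of Theorem 3 in the nontrivial range $m\le n$. If computation is disregarded, the extra logarithm can be separated from $V$.

**Corollary 6** *There is a procedure using $3n$ training points from each population and returning a randomized score $\hat s$ such that, for arbitrary $H$ and $G$, with probability at least $1-\delta$ and for all $m\ge1$,*

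$$
\Delta_m^{\mathcal R}\big(\hat s^{(m)}\big)\le C\sqrt{\frac{m\log(em)\,(V+\log(n/\delta))}{n}} .
$$

When $V\ge\log(n/\delta)$, this attains the rate of Theorem 4 without any model assumption.

## 5 From One Observation to Many

### 5.1 Uniform Control of Monotone Tests

The first result reduces monotone tests to scores of small variance.

**Proposition 7** *Let $P,P'$ be probability measures, $m\ge1$ and $\gamma>0$. Suppose that*

$$
|P'f-Pf|\le\gamma\big(\sqrt{\operatorname{Var}_Pf}+m^{-1/2}\big)+\gamma^2\qquad\text{for all }f\in\mathcal S. \tag{4}
$$

*Then $D_m(P,P')\le3\gamma\sqrt m$.*

To verify (4) for an empirical measure we need a local maximal inequality for $\mathcal S$, which is a VC-major class. Such inequalities were obtained by Giné and Koltchinskii [13] and Baraud [1]. The leading term in [1, Theorem 2] contains $\log^{3/2}(e/\sigma)$, which would put $\log^3(em)$ into the sample size. Matching Theorem 4 requires the exponent $1/2$, so we include a full proof of the following form.

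**Proposition 8** *Let $P_n$ be the empirical measure of $n$ independent draws from $P$. For $0<\sigma\le1$,*

$$
\mathbb E\sup_{f\in\mathcal S,\ \operatorname{Var}_Pf\le\sigma^2}|P_nf-Pf|\le C\sigma\sqrt{\frac{V\log(e/\sigma)}n}+C\,\frac{V\log(e/\sigma)}n .
$$

**Corollary 9** *For every $P$, with probability at least $1-\delta$, we have $D_m(P_n,P)\le C\varepsilon_m$ for all $m\ge1$.*

### 5.2 Approximate ROC Dominance Under Repetition

The example of Sect. 2.2 shows that additive errors in ROC space can grow linearly in $m$. Errors measured on the variance-stabilizing scale grow much more slowly. For $a,b\in[0,1]$, put

$$
\vartheta(a)=\arcsin\sqrt a,\qquad \varrho(a,b)=|\vartheta(a)-\vartheta(b)|.
$$

Thus $\varrho(a,b)$ is the length of the circular arc between $(\sqrt a,\sqrt{1-a})$ and $(\sqrt b,\sqrt{1-b})$. With $u=|\sqrt a-\sqrt b|$ and $v=|\sqrt{1-a}-\sqrt{1-b}|$, we have

$$
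\max(u,v)\le\varrho(a,b)\le u+v. \tag{5}
$$

The function $\cos\varrho(a,b)=\sqrt{ab}+\sqrt{(1-a)(1-b)}$ is concave, so the sets $\{\varrho\le\varepsilon\}$ are convex.

**Lemma 10** *Let $P,P'$ be laws on $[0,1]$ with $\varrho(P(t,1],P'(t,1])\le\varepsilon$ for all $t\in[0,1)$. If $\psi:[0,1]^m\to[0,1]$ is Borel and nondecreasing in each coordinate, then*

$$
|P^m\psi-P'^m\psi|\le12\,\varepsilon\sqrt{m\log(em)}.
$$

**Theorem 11** *Let $(H,G)$ and $(\widetilde H,\widetilde G)$ be arbitrary pairs, possibly on different spaces. Let $s$ be a score for the first pair and let $\varepsilon>0$. Suppose that for every $t\in[0,1)$ there is a one-observation test $\varphi_t$ with*

$$
\vartheta(\widetilde H\varphi_t)\le\vartheta(H\{s>t\})+\varepsilon,\qquad
\vartheta(\widetilde G\varphi_t)\ge\vartheta(G\{s>t\})-\varepsilon .
$$

*Then, for every $m$ and every monotone test $\phi$ built on $s$, there is a test $\tilde\phi$ with*

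$$
\widetilde H^m\tilde\phi\le H^m\phi+12\varepsilon\sqrt{m\log(em)},\qquad
\widetilde G^m\tilde\phi\ge G^m\phi-12\varepsilon\sqrt{m\log(em)} .
$$

The tests $\varphi_t$ need not be nested. This is what allows SumOver to solve its classification problems separately.

## 6 Conclusion

Under the VC level set assumption, of the order of $Vm\log(em)/\varepsilon^2$ training points suffice to come within a gap $\varepsilon$ of the Neyman–Pearson curve for $m$ observations. This is necessary for half-spaces in dimension at least two and, for large $m$, for monotone likelihood ratios. Overlaying classifiers attains the rate up to a factor $\sqrt{\log(en)}$ with a randomized score. We leave open whether weighted classification alone can attain the exact rate, and whether the randomization and the term $\log n$ in Corollary 6 can be removed.

## Appendix: Proofs

We use symmetrization, the contraction principle and Dudley's entropy integral [4], together with the following results.

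- **Sauer's lemma.** $\Pi(N)\le(e(1+N/V))^V$.
- **Nets** [2]. There is a universal $c_0\ge1$ such that every finite multiset $U$ has a subset $N$ of size at most $c_0V$ with this property: each $R\in\mathcal R$ containing $N$ contains at least half of $U$. We call $N$ a *net* of $U$, and take $N=U$ if $|U|\le c_0V$.
- **Relative deviations** [3, Theorem 5.1]. With probability at least $1-\delta$, all $R\in\mathcal R$ satisfy $|\sqrt{P_n(R)}-\sqrt{P(R)}|\le2\sqrt{\log(8\Pi(2n)/\delta)/n}$.
- **Bousquet's inequality** [4, Chap. 12]. Let $Z=\sup_f|P_nf-Pf|$ over $[0,1]$-valued functions of variance at most $\sigma^2$. Then $Z\le2\mathbb EZ+\sigma\sqrt{2x/n}+2x/n$ with probability at least $1-e^{-x}$.
- **Birgé's inequality** [18, Corollary 2.18]. Let $\mathbb P_1,\dots,\mathbb P_M$, $M\ge2$, have pairwise Kullback–Leibler divergences at most $\frac12\log M$. For disjoint events $E_1,\dots,E_M$, we have $\min_i\mathbb P_i(E_i)\le2e/(2e+1)<6/7$.

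### A.1 The Upper Bound

*Proof of Proposition 7* We differentiate along the segment from $P$ to $P'$, as in the Margulis–Russo formula. Fix $\phi\in\mathcal T_m$, built on $s\in\mathcal S$, and let $P_u=(1-u)P+uP'$. Define $f_{i,u}(x)$ by fixing the $i$th argument of $\phi$ at $x$ and integrating the others against $P_u$. This is a nondecreasing function of $s(x)$, so $f_{i,u}\in\mathcal S$. By multilinearity,

$$
\frac d{du}P_u^m\phi=\sum_{i=1}^m(P'-P)f_{i,u}.
$$

In $L_2(P_u^m)$, the functions $f_{i,u}(x_i)-P_u^m\phi$ are the projections of $\phi-P_u^m\phi$ onto mutually orthogonal subspaces. Bessel's inequality gives $\sum_i\operatorname{Var}_{P_u}f_{i,u}\le1/4$. Also, $\operatorname{Var}_{P_u}f\ge(1-u)\operatorname{Var}_Pf$. Hence, by Cauchy–Schwarz,

$$
\sum_{i=1}^m\sqrt{\operatorname{Var}_Pf_{i,u}}\le\frac{\sqrt m}{2\sqrt{1-u}} .
$$

Applying (4) and integrating over $u$ yields $|P'^m\phi-P^m\phi|\le2\gamma\sqrt m+m\gamma^2$. This proves the claim if $\gamma\sqrt m\le1$. Otherwise the claim is trivial. □

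The proof of Proposition 8 rests on counting nested sets across many scales. A *chain* is a sequence $\mathbf R=(R_1\supset\dots\supset R_J)$ in $\mathcal R$, and we put $R_0=\mathcal X$.

Let $\Omega$ be a finite set of marked points. Each $\omega\in\Omega$ has a location $x_\omega\in\mathcal X$ and a mark $j_\omega\in\{1,\dots,J\}$, and we say that $\omega$ lies in $A$ if $x_\omega\in A$. Define

$$
w_k(A)=\sum_{\omega:\,j_\omega\ge k}4^{k-j_\omega}\,\mathbb I\{x_\omega\in A\},\qquad 0\le k\le J.
$$

The *weight* of a chain is $\sum_{k=0}^Jw_k(R_k)$. Its *trace* is $\{\omega:x_\omega\in R_{j_\omega}\}$.

**Lemma 12** *For $L\ge1$, the chains of weight at most $LVJ$ have at most $N_L=\exp(CVJ\log^2(eL))$ distinct traces.*

*Proof* We encode the trace in few bits, in the spirit of sample compression. For each $k$ and $N\subset\Omega$, fix a set $\kappa_k(N)\in\mathcal R$ that minimizes $w_k$ among the members of $\mathcal R$ in which $N$ lies. These choices do not depend on the chain.

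*Step 1: stored points.* Fix a chain of weight at most $LVJ$. Let $T_k$ be the part of its trace with mark $k$, and put $M_k=w_k(R_k)\ge|T_k|$.

Start from $B_{J+1}=\emptyset$. For $k=J,\dots,1$, let $U_k=T_k\cup B_{k+1}$. By nestedness and induction, the points of $U_k$ lie in $R_k$ and have marks at least $k$. Take a net $N$ of $U_k$ and delete the points lying in $\kappa_k(N)$. Repeat on the remaining points until none is left. This produces $q_k$ disjoint nets. Let $B_k\subset U_k$ be their union, and let $A_k$ be the union of the corresponding sets $\kappa_k(N)$.

Each round removes at least half of the remaining points, and removes all of them once at most $c_0V$ remain. Moreover, $R_k$ is a candidate in every minimization defining these $\kappa_k(N)$. Therefore $U_k$ lies in $A_k$, and

$$
q_k\le C\log(e+|U_k|/V),\qquad |B_k|\le c_0Vq_k,\qquad w_k(A_k)\le q_kM_k. \tag{6}
$$

These statements also hold for $k=0$ if we set $T_0=B_0=\emptyset$, $U_0=B_1$, $A_0=\mathcal X$ and $q_0=1$.

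By (6), $|B_k|\le|U_k|/2+CV$. Summing $|U_k|\le M_k+|B_{k+1}|$ gives $\sum_k|U_k|\le CLVJ$. Put $\ell_k=\log(e+(|U_k|+M_k)/V)$ and $\ell_{J+1}=1$. Since $x\mapsto\log^2(e+x)$ is concave,

$$
\sum_{k=0}^{J+1}\ell_k^2\le CJ\log^2(eL). \tag{7}
$$

From (6) we also have $|B_k|\le CV\ell_k$ and $\log(e+w_k(A_k)/V)\le C\ell_k$.

*Step 2: the code.* The decoder runs through $k=0,\dots,J$ and knows $B_k$ at the start of stage $k$. It receives four items.

1. If $k\ge1$, it receives $q_k$ in unary and the division of $B_k$ into nets. This takes at most $CV\ell_k^2$ bits and determines $A_k$.
2. It receives $T_k$. This set is cut out by a member of $\mathcal R$ from the points of mark $k$ lying in $A_k$, and there are at most $w_k(A_k)$ such points. By Sauer's lemma, $CV\ell_k$ bits suffice.
3. It receives $B_{k+1}\cap B_k$, in $|B_k|$ bits.
4. It receives $E_k=B_{k+1}\setminus B_k$, as follows.

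First send $b_k=|E_k|$ and $a_k=\sum_{\omega\in E_k}(j_\omega-k)$ in unary. Consider the subsets with these two parameters among the points of mark at least $k$ lying in $A_k$. For each of them, the product of the weights $4^{k-j_\omega}$ equals $4^{-a_k}$. Their number is thus at most

$$
4^{a_k}\frac{w_k(A_k)^{b_k}}{b_k!}\le4^{a_k}\,e^V\Big(\frac{w_k(A_k)}V\Big)^{b_k}.
$$

Send the index of $E_k$ in this list. Since $b_k\le CV\ell_{k+1}$, item 4 takes at most $3a_k+CV\ell_k\ell_{k+1}$ bits. The decoder now knows $B_{k+1}$.

*Step 3: total length.* A point $\omega\in E_k$ belongs to exactly the $j_\omega-k$ sets $B_{k+1},\dots,B_{j_\omega}$, and to no other $E_{k'}$. Hence

$$
\sum_ka_k\le\sum_k|B_k|\le CV\sum_k\ell_k .
$$

By (7), the whole message has at most $CVJ\log^2(eL)$ bits. It determines the trace. □

Given a probability measure $Q$, call a chain *admissible* if $Q(R_j)\le2^{1-j}$ for all $j$. For a unit vector $a\in\mathbb R^J$, put

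$$
\operatorname{dist}_a(\mathbf R,\mathbf R')=\sum_{j=1}^Ja_j^2\,2^j\,Q(R_j\triangle R_j').
$$

**Lemma 13** *For $0<\rho\le1$, a family of admissible chains at mutual distances greater than $\rho$ has at most $\exp(CVJ\log^2(e/\rho))$ members.*

*Proof* We adapt Dudley's random sampling argument. Let $L=C_1/\rho^2$ and $\lambda=LVJ/8$. For a large enough universal $C_1$, we have $e^{\lambda\rho}\ge20N_L$. Independently for each $j$, draw the points of mark $j$ from a Poisson process of intensity $\lambda a_j^22^jQ$.

The expected weight of an admissible chain is at most

$$
\sum_{j=1}^J\sum_{k=0}^j4^{k-j}\lambda a_j^22^j2^{1-k}\le4\lambda .
$$

Its weight is therefore at most $LVJ$ with probability at least $1/2$. Two chains at distance greater than $\rho$ have the same trace with probability at most $e^{-\lambda\rho}$.

Suppose there were $M=\lfloor4N_L\rfloor+1\le5N_L$ separated chains. Each would have weight at most $LVJ$, and a trace shared with no other, with probability at least $1/2-Me^{-\lambda\rho}\ge1/4$. Some outcome would then give at least $M/4>N_L$ distinct traces, contradicting Lemma 12. □

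*Proof of Proposition 8* Fix $x_1,\dots,x_n$, with empirical measure $Q$, and let $\xi_1,\dots,\xi_n$ be independent random signs. Write $|a|$ for the Euclidean norm. For an admissible chain, set $g_{a,\mathbf R}=\sum_ja_j2^{j/2}\mathbb I_{R_j}$.

*Step 1: weighted chains.* If sets $E_j$ satisfy $\rho_j:=2^jQ(E_j)\le4$, then

$$
Q\Big(\sum_j|a_j|2^{j/2}\mathbb I_{E_j}\Big)^2\le2\sum_{j\le k}|a_j||a_k|\rho_k2^{(j-k)/2}\le14\,|a|\Big(\sum_ka_k^2\rho_k\Big)^{1/2}.
$$

The last step is Cauchy–Schwarz for each value of $k-j$. Taking $E_j=R_j$ gives $\|g_{a,\mathbf R}\|_{L_2(Q)}\le5|a|$. Taking $E_j=R_j\triangle R'_j$ gives, for $|a|=1$,

$$
\|g_{a,\mathbf R}-g_{a,\mathbf R'}\|_{L_2(Q)}\le4\operatorname{dist}_a(\mathbf R,\mathbf R')^{1/4}.
$$

For $0<u\le1$, cover the unit sphere at radius $u$ by at most $(3/u)^J$ of its points. Apply Lemma 13 at each of them with $\rho=u^4$. The class $\{g_{a,\mathbf R}:|a|=1\}$ then has entropy at most $CVJ\log^2(e/u)$ at radius $9u$. Dudley's integral gives

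$$
\mathbb E_\xi\sup_{|a|=1,\ \mathbf R\text{ admissible}}\Big|\frac1n\sum_i\xi_ig_{a,\mathbf R}(x_i)\Big|\le C\sqrt{VJ/n}. \tag{8}
$$

*Step 2: scores.* Let $f\in\mathcal S$ satisfy $Qf^2\le r^2$, where $0<r\le1$. Let $J\ge1$ be the least integer with $2^{-J}\le r^2$. Divide $[0,1)$ into the consecutive intervals

$$
I_j=\{t:2^{-j}<Q\{f>t\}\le2^{1-j}\}\quad(j<J),\qquad I_J=\{t:Q\{f>t\}\le2^{1-J}\}.
$$

Let $\lambda_j$ be their lengths and put $a_j=\lambda_j2^{-j/2}$. Since

$$
Qf^2=\int_0^12t\,Q\{f>t\}\,dt\ge\sum_{j<J}2^{-j}\lambda_j^2,
$$

we have $|a|^2\le2r^2$.

If $\lambda_j>0$, draw $t_j$ uniformly in $I_j$ and put $R_j=\{f>t_j\}$. Otherwise put $R_j=R_{j+1}$, with $R_{J+1}=\emptyset$. This chain is admissible. The identity $f=\int_0^1\mathbb I\{f>t\}\,dt$ shows that $f$ is the mean of $g_{a,\mathbf R}$. By (8),

$$
\mathbb E_\xi\sup_{f\in\mathcal S,\ Qf^2\le r^2}\Big|\frac1n\sum_i\xi_if(x_i)\Big|\le Cr\sqrt{V\log(e/r)/n}. \tag{9}
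$$

*Step 3: from $P_n$ to $P$.* Let $\mathcal S_\sigma=\{f\in\mathcal S:Pf^2\le\sigma^2\}$ and $z=\mathbb E\sup_{\mathcal S_\sigma}|n^{-1}\sum_i\xi_if(X_i)|$. Put $\hat r^2=\max(\sigma^2,\sup_{\mathcal S_\sigma}P_nf^2)\le1$. Symmetrization and contraction give $\mathbb E\hat r^2\le\sigma^2+8z$. Applying (9) conditionally with $r=\hat r$, we obtain

$$
z\le C\sqrt{V\log(e/\sigma)/n}\,\sqrt{\sigma^2+8z}.
$$

Solving for $z$ and symmetrizing proves the stated bound for $\mathcal S_\sigma$.

Finally, if $\operatorname{Var}_Pf\le\sigma^2$, write $f-Pf=(f-Pf)_+-(Pf-f)_+$. Both parts have second moment at most $\sigma^2$. The first belongs to $\mathcal S$. The second belongs to the corresponding class for the complements of $\mathcal R$, which also have VC dimension $V$. □

*Proof of Corollary 9* For each $i\ge0$, apply Proposition 8 and Bousquet's inequality with $\sigma_i=2^{-i}$ and $x_i=\log(2^{i+1}/\delta)$. All the resulting bounds hold together with probability at least $1-\delta$.

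Given $f$ and $m$, put $\sigma=\max(\sqrt{\operatorname{Var}_Pf},m^{-1/2})$ and choose $i$ with $\sigma\le\sigma_i<2\sigma$. Then $i\le\log_2\sqrt m$. Hence (4) holds for $P'=P_n$ with $\gamma=C\varepsilon_m/\sqrt m$, and Proposition 7 applies. □

*Proof of Theorem 3* Apply Corollary 9 to $H$ and $G$, each with $\delta/2$. With probability at least $1-\delta$, the criterion (2) is at most $C$ at the true pair, hence at most $C+1$ at the fitted pair. Thus $D_m(\widetilde H,H)$ and $D_m(\widetilde G,G)$ are at most $\zeta_m=(2C+1)\varepsilon_m$ for all $m$.

The threshold tests of $\eta^{(m)}$ belong to $\mathcal T_m$. Evaluating them under the fitted pair gives

$$
\Delta(\mathrm{ROC}_m^*,\widetilde{\mathrm{ROC}}_m)\le\zeta_m.
$$

The threshold tests of $\tilde\eta^{(m)}$ also belong to $\mathcal T_m$, and are optimal for the fitted pair. Evaluating them under the true pair gives

$$
\Delta\big(\widetilde{\mathrm{ROC}}_m,\mathrm{ROC}_m(\tilde\eta^{(m)},\cdot)\big)\le\zeta_m .
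$$

The remaining claims follow from the triangle inequality and $\mathrm{ROC}_m(\tilde\eta^{(m)},\cdot)\le\mathrm{ROC}_m^*$. □

### A.2 The Lower Bound

**Lemma 14** *Let $G_\theta\ll H$ for $\theta\in\Theta$, where $2\le|\Theta|<\infty$, and let $L_\theta=dG_\theta^m/dH^m$. Suppose that, for some $\tau,\beta>0$ and all $\theta\ne\theta'$,*

$$
n\,\mathrm{KL}(G_\theta,G_{\theta'})\le\tfrac12\log|\Theta|,\qquad H^m\{L_\theta\ge1+\tau,\ L_{\theta'}\le1-\tau\}\ge\beta .
$$

*Then every learned statistic $S$ has $\Delta_m(S)\ge\tau\beta/4$ with probability at least $1/7$ under some pair $(H,G_\theta)$.*

*Proof* The shortfall of $G_\theta^m\phi-H^m\phi$ from its maximum over all tests is

$$
r_\theta(\phi)=H^m\big[(L_\theta-1)_+(1-\phi)+(1-L_\theta)_+\phi\big].
$$

If the gap of $S$ for $(H,G_\theta)$ is less than $\tau\beta/4$, some threshold test $\phi$ of $S$ has $r_\theta(\phi)<\tau\beta/2$. Suppose the same holds for $\theta'\neq\theta$, with a test $\phi'$.

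Threshold tests of one statistic are pointwise ordered, so by symmetry we may assume $\phi\le\phi'$. Then $(1-\phi)+\phi'\ge1$, which gives $r_\theta(\phi)+r_{\theta'}(\phi')\ge\tau\beta$. This is a contradiction.

The events that the gap for $(H,G_\theta)$ is less than $\tau\beta/4$ are therefore disjoint. Birgé's inequality, applied to the laws of the training data, concludes the proof. □

*Proof of Theorem 4(i)* Let $k=\lfloor d/2\rfloor$ and $M=8m$. In each of $k$ orthogonal coordinate planes, take $M$ equally spaced unit vectors $z_{v,1},\dots,z_{v,M}$. Let $H$ be uniform on these $kM$ points. For $\theta\in\{1,\dots,M\}^k$, the half-space

$$
R_\theta=\Big\{x:\Big\langle x,\sum_{v=1}^kz_{v,\theta_v}\Big\rangle\ge1\Big\}
$$

meets the support of $H$ exactly in the points $z_{v,\theta_v}$. Define

$$
\frac{dG_\theta}{dH}=1+\sigma\Big(\mathbb I_{R_\theta}-\frac1M\Big),\qquad \sigma^2=\min\Big(1,\frac{km\log(2m)}{2n}\Big).
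$$

Then $(H,G_\theta)\in\mathcal P$.

Let $\Theta$ be a maximal set of words at mutual Hamming distances greater than $k/2$. A ball of radius $k/2$ contains at most $2^kM^{k/2}$ words, so $|\Theta|\ge(2m)^{k/2}>1$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence,

$$
n\,\mathrm{KL}(G_\theta,G_{\theta'})\le n\cdot\frac87\cdot\frac{2\sigma^2}M\le\frac k7\log(2m)\le\frac12\log|\Theta| .
$$

Consider the event that one observation falls in $R_\theta\setminus R_{\theta'}$ and all the others fall outside $R_\theta\cup R_{\theta'}$. Its $H^m$-probability is at least $\frac m{2M}(1-2/M)^{m-1}\ge3/64$. On this event,

$$
L_\theta\ge(1+7\sigma/8)(1-\sigma/8)\ge1+\sigma/2,\qquad L_{\theta'}\le e^{-\sigma/8}\le1-\sigma/9 .
$$

Lemma 14 applies with $\tau=\sigma/9$ and $\beta=3/64$.

For Remark 2, note that $G_\theta^m\phi-H^m\phi$ is maximized by the test that rejects when some observation lies in $R_\theta$. Its size is $1-(1-1/M)^m\ge1/9$. A vertical distance below $\tau\beta/2$ at this abscissa yields a threshold test with $r_\theta<\tau\beta/2$, and the proof of Lemma 14 applies unchanged. □

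*Proof of Theorem 4(ii)* Let $H$ be uniform on $[0,1]$ and let $J=2\lfloor\frac18\log_2m\rfloor$. We take $m_0$ large enough that $J\ge16$. Starting from $0$, place adjacent intervals $I_J,I_{J-1},\dots,I_1$, where $I_j$ has length $4^{-j}$. For $\theta\in\{0,1\}^J$, set

$$
u_\theta=\sum_{j=1}^J(2+\theta_j)2^j\,\mathbb I_{I_j},\qquad v_\theta=\frac{u_\theta-Hu_\theta}{\sqrt J},\qquad \frac{dG_\theta}{dH}=1+\frac{\sigma v_\theta}{\sqrt m},
$$

where $\sigma^2=\min(1,mJ/(100n))$. We have $|v_\theta|\le3m^{1/4}$, so the density lies in $[1/2,3/2]$. It is nonincreasing, so $(H,G_\theta)\in\mathcal P$.

For $b\in\mathbb R^J$, Cauchy–Schwarz gives $(\sum_jb_j2^{-j})^2\le|b|^2/3$. Hence

$$
\tfrac23|b|^2\le\operatorname{Var}_H\Big(\sum_jb_j2^j\mathbb I_{I_j}\Big)\le|b|^2. \tag{10}
$$

The Varshamov–Gilbert bound provides at least $2^{J/16}$ words $\xi\in\{0,1\}^{J/2}$ at mutual distances at least $J/16$. Let $\Theta$ consist of the corresponding vectors $(\xi,1-\xi)$. By (10) and the $\chi^2$ bound,

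$$
n\,\mathrm{KL}(G_\theta,G_{\theta'})\le2n\sigma^2/m\le J/50\le\tfrac12\log|\Theta| .
$$

For distinct $\theta,\theta'\in\Theta$, each of the patterns $(\theta_j,\theta'_j)=(1,0)$ and $(0,1)$ occurs at least $J/16$ times. Since $(3x+2y)^2+(2x+3y)^2\ge x^2+y^2$, inequality (10) shows that the covariance matrix of $(v_\theta,v_{\theta'})$ has its eigenvalues in $[1/24,18]$.

Put $Y_\theta=m^{-1/2}\sum_{i=1}^mv_\theta(X_i)$. The summands are bounded by $3m^{-1/4}$, and the covariance matrices range over a compact set of positive definite matrices. Lindeberg's central limit theorem, applied along subsequences, gives a universal $\beta>0$ such that

$$
H^m\{Y_\theta>11,\ Y_{\theta'}<-1\}\ge2\beta
$$

for all large $m$ and all distinct $\theta,\theta'\in\Theta$.

Since $Hv_\theta^2\le9$ and $Hv_\theta^4\le81\sqrt m$, Chebyshev's inequality gives $m^{-1}\sum_iv_\theta(X_i)^2\le10$ outside an event of probability $81/\sqrt m$. This probability is at most $\beta$ for large $m$.

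We have $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$. Thus, with $H^m$-probability at least $\beta$,

$$
\log L_\theta\ge11\sigma-10\sigma^2\ge\sigma,\qquad \log L_{\theta'}\le-\sigma .
$$

Lemma 14 applies with $\tau=\sigma/2$. □

### A.3 The SumOver Algorithm

*Proof of Lemma 10* By passing to limits, the hypothesis extends to all upper intervals of $[0,1]$. Let $f:[0,1]\to[0,1]$ be nondecreasing. Put $\mu=Pf$ and $q_t=\min(P\{f>t\},P\{f\le t\})$. By (5),

$$
|P'\{f>t\}-P\{f>t\}|\le2\varepsilon\sqrt{q_t}+\varepsilon^2.
$$

Also, $\int_0^12|t-\mu|\,q_t\,dt\le\operatorname{Var}_Pf$. Use $q_t\le1$ where $|t-\mu|\le m^{-1/2}$, and Cauchy–Schwarz elsewhere, to obtain

$$
\int_0^1\sqrt{q_t}\,dt\le2m^{-1/2}+\sqrt{\tfrac12\log m\,\operatorname{Var}_Pf}.
$$

Integrating over $t$ shows that (4) holds for the class of upper intervals, with $\gamma=4\varepsilon\sqrt{\log(em)}$. Apply Proposition 7. □

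*Proof of Theorem 11* Define laws $H',G'$ on $[0,1]$ by setting, for $0\le t<1$,

$$
\vartheta(H'(t,1])=\min\{\vartheta(H\{s>t\})+\varepsilon,\ \pi/2\},\qquad
\vartheta(G'(t,1])=(\vartheta(G\{s>t\})-\varepsilon)_+ .
$$

These formulas define laws because their right-hand sides are nonincreasing and right-continuous. Let $B$ be the optimal one-observation ROC curve of $(\widetilde H,\widetilde G)$. The hypothesis gives

$$
G'(t,1]\le\widetilde G\varphi_t\le B(H'(t,1]).
$$

Let $U$ be the randomized $p$-value of the likelihood ratio of $(\widetilde H,\widetilde G)$. It is uniform under $\widetilde H$. Under $\widetilde G$, we have $\mathbb P\{U<\alpha\}=B(\alpha)$ for $0<\alpha\le1$. Put

$$
Z=\sup\{t\in[0,1):U<H'(t,1]\},\qquad\sup\emptyset=0.
$$

For $t\in[0,1)$, we have $Z>t$ exactly when $U<H'(t,1]$, and $H'(t,1]>0$. So $Z$ has law $H'$ under $\widetilde H$, and is stochastically larger than $G'$ under $\widetilde G$.

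Write $\phi=\psi(s(x_1),\dots,s(x_m))$. Let $\tilde\phi$ be $\psi(Z_1,\dots,Z_m)$, averaged over the independent randomizations. Its size is $H'^m\psi$. Since $\psi$ is monotone, its power is at least $G'^m\psi$. Lemma 10, applied to $H'$, $G'$ and the laws of $s$ under $H$, $G$, gives the result. □

*Proof of Theorem 5* Condition on the first half of the data, which determines $\mathcal A$. Put $N=|\mathcal A||\Lambda|\le Cn^2$ and $\ell=\log(4N/\delta)$.

*Step 1: an elementary fact.* If $a,b\in[0,n]$ satisfy

$$
\lambda(b-a)\le\lambda^2(a+b)+\ell\qquad\text{for all }\lambda\in\Lambda, \tag{11}
$$

then $|\sqrt a-\sqrt b|\le\sqrt{8\ell}$. This is clear if $|a-b|\le2$. Otherwise $r=|a-b|/(a+b)$ lies in $[1/n,1]$, and $\Lambda$ contains a $\lambda$ of the sign of $b-a$ with $r/4\le|\lambda|\le r/2$. For this $\lambda$, (11) gives

$$
\ell\ge\frac{(a-b)^2}{8(a+b)}\ge\frac{(\sqrt a-\sqrt b)^2}8 .
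$$

*Step 2: the weights.* Let $\Sigma_i=\sum_{A,\lambda}W_i(A,\lambda)$. All weights are positive, and $|F_i|\le\Sigma_{i-1}/2$. For every $x$ and $y\in\{0,1\}$,

$$
\sum_p(y-p)F_i(x,p)\,\pi_i(p\mid x)\le\frac{\Sigma_{i-1}}{2n}.
$$

Indeed, the left side is nonpositive in the first two cases defining $\pi_i$. In the third case $F_i$ has mean zero, so $y$ may be replaced by $p_1$.

The increment $\Sigma_i-\Sigma_{i-1}$ is the sum of this expression at $(X_i^+,1)$ and at $(X_i^-,0)$. Hence $\Sigma_n\le N(1+1/n)^n\le eN$.

Fix $A\in\mathcal A$, and let $a=\sum_ia_i(A)$ and $b=\sum_ib_i(A)$. We have $\log W_n(A,\lambda)\le\ell$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ and $(b_i-a_i)^2\le a_i+b_i$, the pair $(a,b)$ satisfies (11).

*Step 3: population quantities.* Let $\bar a_i,\bar b_i$ be the conditional means of $a_i(A),b_i(A)$ given the earlier rounds, and let $\bar a,\bar b$ be their sums. Since $a_i\in[0,1]$,

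$$
\mathbb E\big[e^{\lambda(a_i-\bar a_i)}\mid\text{earlier rounds}\big]\le e^{\lambda^2\bar a_i},\qquad\lambda\in\Lambda,
$$

and likewise for $b_i$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ the pairs $(\bar a,a)$ and $(\bar b,b)$ satisfy (11) for every $A$.

Let $\mathbf H,\mathbf G$ be the laws of $(X,\hat s(X))$ for $X\sim H$ and $X\sim G$. Then $\bar a/n=\int_Ap\,d\mathbf H$ and $\bar b/n=\int_A(1-p)\,d\mathbf G$. Three applications of Step 1 give

$$
\left|\Big(\int_Ap\,d\mathbf H\Big)^{1/2}-\Big(\int_A(1-p)\,d\mathbf G\Big)^{1/2}\right|\le\gamma_0:=3\sqrt{8\ell/n},\qquad A\in\mathcal A. \tag{12}
$$

We may assume $\gamma_0\le1/2$, since otherwise the theorem is trivial.

*Step 4: a pair for which $\hat s$ is optimal.* Define measures on $\mathcal X\times\Gamma$ by

$$
dG_0=p\,d(\mathbf H+\mathbf G),\qquad dH_0=(1-p)\,d(\mathbf H+\mathbf G).
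$$

Adding the same nonnegative number under both square roots in (12) cannot increase their difference. Adding $\int_Ap\,d\mathbf G$ gives $|\sqrt{G_0(A)}-\sqrt{\mathbf G(A)}|\le\gamma_0$. Adding $\int_A(1-p)\,d\mathbf H$ gives the same bound for $H_0$ and $\mathbf H$.

The whole space belongs to $\mathcal A$, so the square roots of the total masses are within $\gamma_0$ of $1$. Let $\widetilde H,\widetilde G$ now denote the normalized versions of $H_0,G_0$. Normalization changes the square root of the mass of any set by at most $\gamma_0$. Since $\mathcal A$ is closed under complements, (5) yields

$$
\varrho(\widetilde H(A),\mathbf H(A))\le4\gamma_0,\qquad\varrho(\widetilde G(A),\mathbf G(A))\le4\gamma_0,\qquad A\in\mathcal A. \tag{13}
$$

The likelihood ratio of this pair is proportional to $p/(1-p)$. Its optimal curve $\widetilde{\mathrm{ROC}}_m$ is therefore attained by the threshold tests of $\hat s^{(m)}$. Applying Lemma 10 to the laws of $p$, with (13) for the sets $\{p\ge t\}$, gives

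$$
\Delta\big(\widetilde{\mathrm{ROC}}_m,\mathrm{ROC}_m(\hat s^{(m)},\cdot)\big)\le48\gamma_0\sqrt{m\log(em)}. \tag{14}
$$

*Step 5: comparison with the class.* Apply the relative deviation bound to $\mathcal R$ and its complements, and use (5). With probability at least $1-\delta/2$, all $R\in\mathcal R$ satisfy

$$
\varrho(\widehat H(R),H(R)),\ \ \varrho(\widehat G(R),G(R))\le\gamma_1:=C\sqrt{\log(2\Pi(2n)/\delta)/n}.
$$

Fix $R\in\mathcal R$ and take $\varphi$ from (3). By (13) for the sets $\{x\in\widehat R_k\}$ and the convexity of the sublevel sets of $\varrho$, both $\varrho(\widetilde H\varphi,\widehat H\varphi)$ and $\varrho(\widetilde G\varphi,\widehat G\varphi)$ are at most $4\gamma_0+\gamma_1$. With $\varepsilon=4\gamma_0+2\gamma_1$, it follows that

$$
\vartheta(\widetilde H\varphi)\le\vartheta(H(R))+\varepsilon,\qquad\vartheta(\widetilde G\varphi)\ge\vartheta(G(R))-\varepsilon .
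$$

Theorem 11 thus applies to every $s\in\mathcal S$, and gives $\Delta(\mathrm{ROC}^{\mathcal R}_m,\widetilde{\mathrm{ROC}}_m)\le12\varepsilon\sqrt{m\log(em)}$. Combining this with (14) proves the theorem, since neither of the two events depends on $m$. □

*Proof of Corollary 6* Use the first $n$ points from each population to form $\widehat H$ and $\widehat G$. For each $m\le n$ and $\alpha\in\Gamma$, choose a test in $\mathcal T_m$ that maximizes $\widehat G^m\phi$, to within $1/n$, subject to $\widehat H^m\phi\le\alpha$. Let $\mathcal R'$ consist of all upper level sets of the scores on which these tests are built.

By Corollary 9, with probability at least $1-\delta/2$,

$$
\Delta(\mathrm{ROC}_m^{\mathcal R},\mathrm{ROC}_m^{\mathcal R'})\le C\varepsilon_m+1/n\qquad\text{for all }m\le n.
$$

The class $\mathcal R'$ is a union of $n(n+1)$ nested families. It therefore cuts at most $n(n+1)(2n+1)$ subsets out of any $2n$ points. Run SumOver with $\mathcal R'$ on the remaining data. Theorem 5, with $\delta/2$, and the triangle inequality give the claim for $m\le n$. For $m>n$ the claim is trivial. □
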